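# Order-Optimal Buffer and Battery Trade-offs for Amplify-and-Forward Remote Estimation under Energy Harvesting Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy harvesting sensor observes $N$ samples of a Gaussian field with $s$ degrees of freedom. It can store $Q$ samples and $B$ units of energy, and it sends stored samples to a fusion center by amplify-and-forward. The energy arrivals are i.i.d., have mean $1$ and are bounded by $r$. We study the excess of the normalized mean-square error over that of a sensor subject only to a total energy constraint. With $L=N/s$ and $A=r+B+Q$, we show that the smallest achievable worst-case excess is of order
$$\min\Big\{\frac{r^2}{A^2},\ \frac rL,\ \frac{r}{LQ}\log^2\Big(\mathrm e+\frac{rLQ}{A^2}\Big)\Big\}.$$
The worst case is over a class containing all circularly wide-sense stationary fields of rank at most $s$. The result holds for long horizons, a fixed signal-to-noise ratio, and an arrival variance of at least a fixed fraction of $r$. The upper bound is attained by a randomized online policy that does not know the covariance. The lower bound holds for every schedule chosen independently of the field values, even with knowledge of the covariance and of all future arrivals. Under these conditions the worst-case excess can be made to vanish if and only if $(B+LQ)/r\to\infty$. Thus the buffer size and the oversampling ratio multiply, whereas under block transmission they only add.

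## I. Introduction

An energy harvesting (EH) sensor has three defenses against an irregular supply. It can keep energy until there is something to send. It can keep samples until there is energy to send them. If the field is correlated, it can also let well-powered samples compensate for poorly powered ones. To dimension such a sensor, one needs to know how these three resources combine. We answer this question, up to constant factors, for the worst case over a broad class of fields under amplify-and-forward transmission.

### A. Prior Work

Our starting point is the work of Özçelikkale, McKelvey and Viberg [1]. They ask how the distortion depends on the buffer sizes, the arrival statistics and the degrees of freedom (d.o.f.) of the field. They analyze block transmission, in which the data buffer and the battery are emptied every $Q$ epochs, and derive high-probability error bounds from the matrix Bernstein inequality. Their bounds suggest that the buffer size matters little when the d.o.f. are few. They do not optimize over policies, and their benchmark does not depend on $Q$ or $B$.

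Other work on correlated sources treats offline allocation and low-complexity alternatives to it [2], [3], a pair of correlated sources [4], or the structure of optimal strategies for Markov sources [5].

Scaling laws in the storage size are available for objectives that are sums of per-slot terms. Srivastava and Koksal [6] achieve a utility gap of order $(\log B)^2/B^2$, and a corresponding gap in the data buffer size. Castiglione and Matz [7] give scaling results for digital source-channel coding. Fixed-fraction policies are within a constant additive gap of optimal for throughput [8] and for the distortion of i.i.d. Gaussian sources [9]. Inverse-square laws obtained by steering the level of a buffer go back to [10], [11]. These analyses do not address the use of one stored sample in place of many others, which is the effect studied here.

### B. Contributions

We keep the channel, the energy accounting and the estimator of [1], and remove the block structure. The sensor may choose which samples to keep and may send a sample more than once. For i.i.d. bounded arrivals and long horizons, we prove the following.

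- One online policy achieves the bound in the abstract for all *homogeneous* fields of rank at most $s$, at every noise level (Thm. 3.1). This class contains the circularly wide-sense stationary (c.w.s.s.) fields and the fields of [1] with equal sample variances.
- At a fixed signal-to-noise ratio (SNR), and for arrival variance of order $r$, there is a c.w.s.s. field on which no policy improves this bound by more than a constant factor. This includes offline policies (Thm. 3.2). In particular, the squared logarithm is necessary.
- Under the same conditions, we find the order of the excess on flat low-pass signals for three classes of policies, including the scheme of [1] (Thm. 4.1).

The first two terms of the bound have the forms suggested by [1], [6], [10], [11]. The main contribution is the third term, together with the converse showing that these three terms are the complete answer.

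The policy treats a shortage of energy as a debt owed to past samples and compresses that debt by random merging. The merging step is borrowed from unequal probability sampling [12], [13], and the rule for when to merge is adapted from exponential histograms [14]. The converse applies energy conservation at many time scales, all of which must share the same $Q$ memory cells. Its logarithm is a relative of the borderline Besov regularity of Brownian motion [15].

Section II gives the model, Sections III and IV the results, and Section V the conclusions. The proofs are in Sections VI–VIII.

*Notation:* We write $\dagger$ for the conjugate transpose, $\preceq$ for the positive semi-definite order, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The all-ones vector is $\mathbf 1$, the $i$th unit vector is $\delta_i$, and $a^+=\max\{a,0\}$. Logarithms are natural.

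## II. System Model

### A. Signal Model

The field is $\mathbf x=[x_1,\dots,x_N]\sim\mathcal{CN}(0,K_{\mathbf x})$, with $P_x=\operatorname{tr}K_{\mathbf x}>0$ and $\operatorname{rank}K_{\mathbf x}\le s$. We call $L=N/s\ge1$ the oversampling ratio.

The field is *homogeneous* if every power of $K_{\mathbf x}$ has a constant diagonal. All fields below are homogeneous, so every sample has variance $\sigma_x^2=P_x/N$. There are two main examples:

- C.w.s.s. fields, for which $K_{\mathbf x}$ is circulant with an arbitrary spectrum.
- *Flat* fields, for which $K_{\mathbf x}=\frac{P_x}{s}U_sU_s^\dagger$, where $U_s\in\mathbb C^{N\times s}$ has orthonormal columns and rows of equal norm.

### B. Sensing and Communications to the Fusion Center

The sample $x_t$ is observed in epoch $t$. The indices of the samples held during epoch $t$ form a set $\mathcal Q_t$, with
$$\mathcal Q_0=\emptyset,\qquad \mathcal Q_t\subseteq\mathcal Q_{t-1}\cup\{t\},\qquad|\mathcal Q_t|\le Q. \tag{1}$$
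In epoch $t$ the sensor spends energy $e_{i,t}\ge0$ on each $i\in\mathcal Q_t$, and the fusion center receives
$$y_{i,t}=\sqrt{e_{i,t}/\sigma_x^2}\;x_i+w_{i,t}.$$
The noise is i.i.d. $\mathcal{CN}(0,\sigma_w^2)$. We set $e_{i,t}=0$ for $i\notin\mathcal Q_t$. The total energy given to $x_i$ is $e_i=\sum_te_{i,t}$, and $e=[e_1,\dots,e_N]$.

### C. Energy Constraints at the Sensor

The arrivals $E_t$ are i.i.d. and independent of the field and the noise. We measure energy in units of the mean arrival, so that
$$\mathbb E[E_t]=1,\qquad 0\le E_t\le r. \tag{2}$$
Their variance therefore satisfies $\varrho_E\le r-1$. The battery level obeys
$$b_0=0,\qquad b_t=b_{t-1}+E_t-\sum_ie_{i,t}-\omega_t\in[0,B], \tag{3}$$
where $\omega_t\ge0$ is discarded energy. Energy may be used in the epoch in which it arrives, so $B=0$ is allowed. The unspent energy is $W=\sum_tE_t-\sum_ie_i\ge0$.

A *policy* is a possibly randomized rule that produces a schedule satisfying (1) and (3). As in [1], the schedule does not depend on the values of the field or the noise. An *offline* policy may use all of $E_1,\dots,E_N$. An *online* policy uses only $E_1,\dots,E_t$ in epoch $t$.

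### D. Estimation at the Fusion Center

As in [1], the fusion center knows the schedule and estimates $\mathbf x$ after epoch $N$. With $g=1/(\sigma_x^2\sigma_w^2)$, the minimum mean-square error is
$$\varepsilon(e)=\operatorname{tr}R(e),\qquad R(e)=K_{\mathbf x}^{1/2}\big(I+gK_{\mathbf x}^{1/2}\operatorname{diag}(e)K_{\mathbf x}^{1/2}\big)^{-1}K_{\mathbf x}^{1/2}.$$
The benchmark is $\varepsilon_d=\varepsilon(\mathbf 1)$, the smallest error attainable with total energy $N$ (see (7) below). For flat fields it is the benchmark of [1], namely $\varepsilon_d=P_x/(1+\gamma)$, where $\gamma=L/\sigma_w^2$ is the SNR per d.o.f.

We measure a policy by its *excess error*
$$\mathcal E=\frac{\mathbb E[\varepsilon(e)]-\varepsilon_d}{P_x}\in[0,1].$$

## III. Performance Bounds

Let
$$A=r+B+Q,\qquad \bar A=r+B+LQ,\qquad J=\log\Big(\mathrm e+\frac{rLQ}{A^2}\Big),$$
and
$$\Psi=\min\Big\{\frac{r^2}{A^2},\ \frac rL,\ \frac{rJ^2}{LQ}\Big\}. \tag{4}$$

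**Theorem 3.1.** *There is an absolute constant $c$ with the following property. For all $r,L\ge1$, $B\ge0$ and integers $Q\ge1$, there is a randomized online policy, depending only on these four numbers, such that*
$$\mathcal E\le c\,\Psi. \tag{5}$$
*This holds for every $N\ge\bar A^4$, every homogeneous field of rank at most $N/L$, every $\sigma_w^2>0$ and every i.i.d. arrival process satisfying (2). The policy uses the channel at most $3N$ times.*

**Proof:** See Section VI.

**Theorem 3.2.** *For each $\kappa>0$ there are constants $c_\kappa>0$ and $N_\kappa\ge1$ with the following property. Let $L=N/s$ and $N\ge N_\kappa\bar A^4$. Then there is a flat c.w.s.s. field of rank $s$ on which every offline policy satisfies*
$$\mathcal E\ge c_\kappa\frac{\gamma^2}{(1+\gamma)^3}\,\Psi. \tag{6}$$
*This holds for every $\sigma_w^2>0$ and every i.i.d. arrival process satisfying (2) and $\varrho_E\ge\kappa r$. The number of channel uses is not restricted.*

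**Proof:** See Section VII.

The variance condition covers both examples of [1]. Bernoulli arrivals with probability $p$ have $r=1/p$ and $\kappa=1-p$. Uniform arrivals on $[0,2]$ have $\kappa=1/6$.

**Corollary 3.1.** *Fix $\gamma$ and $\kappa$, and assume the conditions of Thm. 3.2. Over homogeneous fields of rank at most $s$, both*
$$\inf_{\text{online}}\ \sup_{K_{\mathbf x}}\ \mathcal E\qquad\text{and}\qquad\sup_{K_{\mathbf x}}\ \inf_{\text{offline}}\ \mathcal E$$
*are of order $\Psi$. Along any sequence of such systems, they tend to zero if and only if $(B+LQ)/r\to\infty$.*

**Proof:** The first quantity is at least the second, so (5) and (6) give the order of both.

Let $\chi=(B+LQ)/r$. Each term of (4) is at least $r^2/\bar A^2=(1+\chi)^{-2}$. Conversely, if $B\ge LQ$, then $\Psi\le4/\chi^2$. If $B<LQ$, then $\Psi\le2\log^2(\mathrm e+\chi)/\chi$, because $A\ge r$. ∎

In the worst case, therefore, knowing the covariance and the entire future of the supply is worth only a constant factor.

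The three terms of (4) correspond to three ways of operating:

1. Smooth the supply with the battery or a first-in first-out queue. This gives $r^2/A^2$.
2. Spend every packet at once and rely on the correlation of the field. This gives $r/L$.
3. During a shortage, keep a random selection of the unsent samples, and later send each with the energy due to all the samples it represents. This gives $rJ^2/(LQ)$.

Since $J\le\log(\mathrm e+L)$, the third term is below the second as soon as $Q>\log^2(\mathrm e+L)$.

**Remark 3.1.** The proof of Thm. 3.1 uses the rank only through the inequality $\sum_k\big(g\lambda_k/(1+g\lambda_k)\big)^2\le N/L$, where the $\lambda_k$ are the eigenvalues of $K_{\mathbf x}$. The theorem therefore also covers full-rank c.w.s.s. fields, with this sum as the effective number of d.o.f.

## IV. Low-Pass Circularly Wide-Sense Stationary Signals

A flat c.w.s.s. field is specified by a set $\Omega\subseteq\mathbb Z_N$ of $s$ frequencies. The columns of $U_s$ are $N^{-1/2}[\exp(\mathrm j2\pi ft/N)]_{t=1}^N$ for $f\in\Omega$. The field is *low-pass* if $\Omega=\{0,\dots,s-1\}$.

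We call a policy *delay-limited* if it holds no sample for more than $Q$ epochs. Block transmission [1] is one such policy. It gives each sample the average arrival of its block of $Q$ epochs.

**Theorem 4.1.** *Consider the flat low-pass field under the assumptions of Thm. 3.2. Say that $\mathcal E$ has order $\Phi$ if $c_\kappa\gamma^2(1+\gamma)^{-3}\Phi\le\mathcal E\le c\,\Phi$. With suitable $c$, $c_\kappa$ and $N_\kappa$, the following hold.*

*I. If $Q$ divides $N$ and $B\ge rQ$, the excess of block transmission has order*
$$\frac{r}{r+L+Q}.$$

*II. The smallest excess of a delay-limited policy, online or offline, has order*
$$\min\Big\{\frac{r^2}{A^2},\frac rL\Big\}.$$

*III. If $L$ is an integer and $Q\ge2$, the smallest excess of any policy, online or offline, has order*
$$\frac{r^2}{(r+B+LQ)^2}.$$

**Proof:** See Section VIII.

Part I confirms the observation of [1] for block transmission: increasing $Q$ up to $L$ changes the excess by at most a constant factor. Thm. 3.1 shows that this insensitivity is a property of that scheme, and that other policies avoid it. Part II shows that the gain in the third term of (4) requires holding some samples for longer than $Q$ epochs.

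As an example, fix $\gamma$, let $r=L=Q=n\ge2$, and let a packet of size $n$ arrive with probability $1/n$. For long horizons the orders are as follows.

| Policy | Battery | Field | Excess error |
|---|---|---|---|
| Block transmission | $n^2$ | low-pass | $1$ |
| Best delay-limited policy | $0$ | low-pass | $1$ |
| Best policy | $0$ | worst homogeneous | $(\log n)^2/n$ |
| Best policy | $0$ | low-pass | $1/n^2$ |

## V. Conclusions

We have found the order of the optimal worst-case excess error of an amplify-and-forward EH sensor, jointly in the buffer size, the battery size, the oversampling ratio and the burstiness of the supply. The result applies to homogeneous fields, long horizons, fixed SNR and i.i.d. bounded arrivals with variance of order $r$. For the purpose of approaching the benchmark, one memory cell serves as well as a battery holding $N/s$ epochs of mean harvest, even when the covariance is unknown to the sensor.

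We have not optimized the constants, and (5) and (6) do not match in their dependence on $\gamma$. The converse does not cover sensors that store or send functions of several samples. These questions remain open.

## VI. Proof of Thm. 3.1

In this section, $\lesssim$ hides absolute constants. Let $\Delta=e-\mathbf 1$.

### A. Reduction to a Quadratic Form

**Lemma 6.1.** *For every homogeneous field of rank at most $N/L$, there is a matrix $0\preceq\Gamma\preceq I$ with $\Gamma_{tt}\le1/L$ such that every policy satisfies*
$$\mathcal E\le\frac1N\,\mathbb E\big[W+\Delta^T\Gamma\Delta\big].$$

**Proof:** Let $R=R(\mathbf 1)$ and $G=\operatorname{diag}(\Delta)$. Applying the resolvent identity twice gives
$$R(e)=R-gRGR+g^2RG\,R(e)\,GR.$$
The matrix $R^2$ is a polynomial in $K_{\mathbf x}$, so its diagonal is constant. Hence
$$\varepsilon(e)-\varepsilon_d=-\frac{g\operatorname{tr}R^2}{N}\sum_t\Delta_t+g^2\operatorname{tr}[RG\,R(e)\,GR]. \tag{7}$$
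The last term is nonnegative, and $\mathbb E\sum_t\Delta_t=-\mathbb E[W]\le0$. This justifies the statements about $\varepsilon_d$ and $\mathcal E$ in Section II-D.

The eigenvalues of $R$ are $\lambda_k/(1+g\lambda_k)$. Thus $g\operatorname{tr}R^2\le P_x$, $g^2R^2\preceq I$ and $g^2\operatorname{tr}R^2\le N/L$. Since $R(e)\preceq K_{\mathbf x}$, the last term of (7) is at most $\sigma_x^2\Delta^T\Gamma\Delta$, where
$$\Gamma=\sigma_x^{-2}\,K_{\mathbf x}\circ(g^2R^2)^T$$
and $\circ$ is the entrywise product. The Schur product theorem gives $0\preceq\Gamma\preceq\sigma_x^{-2}K_{\mathbf x}\circ I=I$. Finally, $\Gamma_{tt}=g^2\operatorname{tr}R^2/N\le1/L$. ∎

### B. The Policy

The policy has parameters $q\ge1$ and $0<C_0\le C$, with $8r\le C\le8\bar A$. In particular, $C^4\lesssim N$. Put
$$a=C_0+r,\qquad\Lambda=\log\frac{C+r}{C_0+r}.$$

A *claim* $(i,v)$ is a promise to spend energy $v>0$ on $x_i$. We call $i$ its label and $v$ its weight. The sensor maintains

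- a *front end*, with a deficit $F_t\in[0,C_0]$;
- an initially empty *stack* of claims, of total weight $S_t\in[0,C-C_0]$.

The debt is $D_t=F_t+S_t$. The set $\mathcal Q_t$ consists of $t$ and the labels of the claims outstanding at the end of epoch $t-1$. Epoch $t$ has four steps.

*Step 1: Pacing.* Assign to $x_t$ the nominal energy $n_t=1+\theta_t$, where
$$\theta_t=\frac{4r}{D_{t-1}+8r}-\frac{4r}{C-D_{t-1}+8r}\in\Big[-\frac12,\frac12\Big].$$
Let $\xi_t=n_t-E_t$. Given the past, $\xi_t$ has mean $\theta_t$ and second moment $\varrho_E+\theta_t^2\le r$. Also $|\xi_t|\le3r/2$.

*Step 2: Front end.* Define the overflow, the surplus and the new deficit by
$$o_t=(F_{t-1}+\xi_t-C_0)^+,\qquad p_t=(-F_{t-1}-\xi_t)^+,\qquad F_t=F_{t-1}+\xi_t-o_t+p_t.$$
The front end passes claims of total weight $o_t$, or energy $p_t$, to the stack. It is realized in one of two ways.

- *Battery version,* for $C_0\le B$. Here $F_t=C_0-b_t$. Spend $n_t-o_t\ge0$ on $x_t$, and pass on the claim $(t,o_t)$ if $o_t>0$.
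- *Queue version.* Here $F_t$ is the weight of an initially empty first-in first-out queue of claims, and the battery is not used. Append $(t,n_t)$. Pay claims from the head with the energy $E_t-p_t=\min\{E_t,F_{t-1}+n_t\}$. Then detach weight $o_t$ from the head and pass it on, splitting a claim if necessary.

In the queue, the labels are the most recent consecutive epochs, and every claim except the head has weight at least $1/2$. So the queue holds at most $\lceil2C_0\rceil$ claims at the end of an epoch.

*Step 3: Stack.* Push the incoming claims, after cancelling the part of their weight, $\phi_t$, that would exceed the capacity $C-C_0$. Use the energy $p_t$ to pay claims from the top. Discard the energy $\omega_t$ that remains if the stack empties.

*Step 4: Merging.* The *depth* of a claim is the total weight above it in the stack. Call adjacent claims $(i,v)$ and $(i',v')$ mergeable if the upper one has depth $d$ and
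$$v+v'\le\frac{d+a}{q}. \tag{8}$$
While a mergeable pair exists, replace the topmost such pair by one claim of weight $v+v'$. Its label is $i$ with probability $v/(v+v')$, and $i'$ otherwise.

All weights are functions of the arrivals alone. The random choices affect only the labels.

In each epoch, the front end creates at most two claims in the queue version. In the battery version it creates at most one claim and makes one direct transmission. At most one payment per epoch leaves a claim unfinished. Hence there are at most $3N$ transmissions.

### C. The Cost of Pacing

**Lemma 6.2.** $\ \sum_t\mathbb E[\theta_t^2+\phi_t+\omega_t]\lesssim Nr^2/C^2$.

**Proof:** Let $\psi(D)=-\log(D+8r)-\log(C-D+8r)$, so that $\theta_t=-4r\psi'(D_{t-1})$.

For $D\in[0,C]$, the numbers $(D+8r)^{-1}$ and $(C-D+8r)^{-1}$ differ by $|\psi'(D)|$, and the smaller is at most $2/C$. The sum of their squares is $\psi''(D)$. Therefore
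$$\psi''(D)\le2\psi'(D)^2+12/C^2.$$
Moving $D$ by at most $3r/2$ multiplies $\psi''$ by at most $(16/13)^2<2$. Taylor's theorem gives
$$\mathbb E[\psi(D_{t-1}+\xi_t)\mid\text{past}]-\psi(D_{t-1})\le\theta_t\psi'(D_{t-1})+r\psi''(D_{t-1})\le-\frac{\theta_t^2}{8r}+\frac{12r}{C^2}.$$

We have $D_t=D_{t-1}+\xi_t-\phi_t+\omega_t$. Moreover, $\phi_t>0$ forces $D_t=C$, and $\omega_t>0$ forces $D_t=0$. Since $C\ge8r$, we have $\psi'(C)=-\psi'(0)\ge1/(16r)$. By convexity,
$$\psi(D_{t-1}+\xi_t)\ge\psi(D_t)+\frac{\phi_t+\omega_t}{16r}.$$
On $[0,C]$, the function $\psi$ varies by at most $C/(8r)$. Summing over $t$ yields
$$\sum_t\mathbb E[2\theta_t^2+\phi_t+\omega_t]\le192\,Nr^2/C^2+2C.$$
The last term is absorbed because $C^4\lesssim N$. ∎

### D. The Cost of Merging

Let $M$ be the sum of the products $vv'$ over all merges.

**Lemma 6.3.** *At the end of each epoch the stack holds at most $4q\Lambda+1$ claims. Moreover,*
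$$\mathbb E[M]\lesssim Nr(1+\Lambda)/q.$$

**Proof:** Suppose there are $k$ claims, with depths $0=d_1<\dots<d_k$, and let $d_{k+1}=S_t$. No pair is mergeable, so $d_{l+2}+a>(1+1/q)(d_l+a)$ for $1\le l<k$. Thus $\lfloor k/2\rfloor\log(1+1/q)\le\Lambda$. The first assertion follows from $\log(1+1/q)\ge1/(2q)$.

To bound $M$, view the stack as the interval $[0,S_t]$, with each claim occupying a subinterval. Call each point of pushed weight a *particle*. A particle stays at a fixed height until it is paid. For a particle $\zeta$, let $d^*(\zeta)$ be the largest weight that ever lies above it. Let $V(d)$ be the total weight of the particles with $d^*(\zeta)>d$.

In each merge, charge the weight of the lower claim to every particle of the upper claim. The charges integrate to $M$. Whenever $\zeta$ is charged, the lower endpoint of its claim moves down by the amount of the charge, and this endpoint never moves up. So the total charge of $\zeta$ is at most the weight of its claim just after its last charge. By (8), this is at most $(d^*(\zeta)+a)/q$. Hence
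$$M\le\frac1q\Big(aV(0)+\int_0^{C-C_0}V(u)\,\mathrm du\Big). \tag{9}$$

Fix $d\in[0,C-C_0]$. Mark a particle when the weight above it first exceeds $d$. Let $m_t$ be the weight marked in epoch $t$, so that $V(d)=\sum_tm_t$. The unmarked particles in the stack form a top segment, of weight $Z_t\le d$. Put $Y_t=F_t+Z_t\in[0,C_0+d]$. There are two cases.

- If $\xi_t<0$, then $m_t=0$ and $Y_t=(Y_{t-1}+\xi_t)^+$.
- If $\xi_t\ge0$, then $Y_t+m_t=Y_{t-1}+\xi_t-\phi_t$, and $m_t>0$ forces $Y_t=C_0+d$.

In both cases,
$$Y_t^2+2(C_0+d)m_t\le(Y_{t-1}+\xi_t)^2.$$
Take expectations, sum over $t$ and use $Y_0\le C_0$. This gives
$$\mathbb E[V(d)]\le\frac{Nr+C_0^2}{2(C_0+d)}+\sum_t\mathbb E|\theta_t|\lesssim\frac{Nr}{C_0+d}.$$
The last step uses $C_0^2\lesssim N$ and $\sum_t\mathbb E|\theta_t|\lesssim Nr/C$, which follows from Lemma 6.2 and the Cauchy–Schwarz inequality.

We also have $V(d)\le\sum_tn_t\le3N/2$. Together these bounds give $\mathbb E[V(d)]\lesssim Nr/(a+d)$. Substitution in (9) completes the proof. ∎

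### E. The Excess Error

For each $i$, add up the energy already spent on $x_i$, the cancelled weight with label $i$, and the outstanding weight with label $i$. The resulting vector changes in only two ways. Step 1 adds $n_t\delta_t$. A merge adds $v'(\delta_i-\delta_{i'})$ with probability $v/(v+v')$, and $-v(\delta_i-\delta_{i'})$ otherwise. Therefore
$$\Delta=\theta+z-\nu-\nu', \tag{10}$$
where $z$ is the sum of the merge increments, $\nu$ is the vector of cancelled weights, and $\nu'$ is the vector of weights outstanding after epoch $N$.

Given all the arrivals, the merge increments are martingale differences. Given also the earlier merges, an increment has covariance $vv'(\delta_i-\delta_{i'})(\delta_i-\delta_{i'})^T$. Since $(\delta_i-\delta_{i'})^T\Gamma(\delta_i-\delta_{i'})\le4/L$,
$$\mathbb E[z^T\Gamma z]\le\frac4L\,\mathbb E[M].$$

Cancelled weight has never been merged, so $\nu_t\le n_t\le3/2$ and $\|\nu\|^2\le\frac32\sum_t\phi_t$. Also $\|\nu'\|^2\le C^2$ and $W\le\sum_t\omega_t+C$. By Lemma 6.2 and $C^4\lesssim N$,
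$$\mathbb E\big[W+\|\theta\|^2+\|\nu\|^2+\|\nu'\|^2\big]\lesssim Nr^2/C^2. \tag{11}$$
Lemmas 6.1 and 6.3 now give
$$\mathcal E\lesssim\frac{r^2}{C^2}+\frac{r(1+\Lambda)}{Lq}. \tag{12}$$
If $C=C_0$, the stack stays empty and the second term is absent.

It remains to choose the parameters. Let $C_0=\max\{B,Q/8\}$, so that $A/9\le a\le A$. Use the battery version if $B\ge Q/8$, and the queue version otherwise. We choose the policy according to the smallest term in (4).

*(i) The term $r/L$.* Use the greedy policy $e_{t,t}=E_t$. Lemma 6.1 gives $\mathcal E\le\varrho_E\operatorname{tr}\Gamma/N\le r/L$.

*(ii) The term $r^2/A^2$.* If $C_0<8r$, then $A<81r$, and the greedy policy suffices because $\mathcal E\le1$. Otherwise take $C=C_0$, and (12) gives $\mathcal E\lesssim r^2/A^2$. The battery version holds one sample. In the queue version $Q\ge64$, and it holds at most $\lceil Q/4\rceil+1\le Q$ samples.

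*(iii) The term $rJ^2/(LQ)$, when it is strictly the smallest.* In this case $A^2<rLQ$. If $Q<96J$, then $r/L\le96\,rJ^2/(LQ)$, and the greedy policy suffices. Otherwise take
$$C=8\sqrt{rLQ},\qquad q=\frac{Q}{96J}.$$
Then $8A\le C\le8\bar A$ and $\Lambda\le\log(81\sqrt{rLQ}/A)$, so $1+\Lambda\le6J$. By Lemma 6.3, the number of samples held is at most
$$\lceil Q/4\rceil+(Q/4+1)+1\le Q.$$
Finally, (12) gives $\mathcal E\lesssim rJ^2/(LQ)$. This proves Thm. 3.1. ∎

## VII. Proof of Thm. 3.2

In this section and the next, implied constants depend only on $\kappa$, and $N_\kappa$ is sufficiently large.

We identify epochs and frequencies with elements of $\mathbb Z_N$, and write $|f|$ for the cyclic distance from $f$ to $0$. For a vector $v$, let
$$|v|_1=\frac1N\sum_t|v_t|,\qquad\hat v(f)=\frac1N\sum_tv_t\,\mathrm e^{-\mathrm j2\pi ft/N},\qquad(\nabla v)_t=v_t-v_{t-1}.$$
Then $\sum_f|\hat v(f)|^2=\|v\|^2/N$. We use two elementary facts:
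$$\Big|\sum_{f=0}^{n-1}\mathrm e^{\mathrm j2\pi ft/N}\Big|\ge\frac{2n}{\pi}\quad\text{if }|t|\le\frac N{2n}, \tag{13}$$
$$\|\nabla v\|\le\frac{2\pi n}{N}\|v\|\quad\text{if $\hat v$ is supported on }\{0,\dots,n-1\}. \tag{14}$$

Let $s_0=\lfloor s/8\rfloor\ge s/16$. Until Section VII-C, $\Omega$ is any set of $s$ frequencies containing $\Omega_0=\{0,\dots,s_0-1\}$, and the policy is an arbitrary offline policy.

### A. Reduction to the Frequency Domain

Let $X=U_s^\dagger\operatorname{diag}(e)U_s$. Its entries are $X_{ff'}=\hat e(f-f')$, and $\varepsilon(e)=\frac{P_x}{s}\operatorname{tr}(I+\gamma X)^{-1}$. For flat fields, (7) becomes
$$\mathcal E=\frac{\gamma}{(1+\gamma)^2}\frac{\mathbb E[W]}{N}+\frac{\gamma^2}{(1+\gamma)^2}\,\frac1s\,\mathbb E\operatorname{tr}\big[(X-I)^2(I+\gamma X)^{-1}\big]. \tag{15}$$
Define
$$h(\lambda)=\frac{(\lambda-1)^2}{1+\lambda},\qquad\eta=\mathbb E\Big[\frac WN+\frac1s\operatorname{tr}h(X)\Big].$$
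Since $1+\gamma\lambda\le(1+\gamma)(1+\lambda)$, we have $\mathcal E\ge\gamma^2(1+\gamma)^{-3}\eta$. It therefore suffices to bound $\eta$ from below. All the orders to be proved are at most $1$, so we may assume $\eta\le1$.

The function $h$ grows only linearly. To obtain a quadratic bound, we first remove large concentrations of energy. Let
$$\beta(f)=\frac1s\,\#\{f'\in\Omega_0:\ f'+f\in\Omega\}.$$

**Lemma 7.1.** *By discarding the energy given to some samples, one obtains a feasible schedule $e'$, with unspent energy $W'$ and $\Delta'=e'-\mathbf 1$, such that $e_i'\le640L$ for all $i$ and*
$$\mathbb E|e-e'|_1+\frac{\mathbb E[W']}{N}+\sum_f\beta(f)\,\mathbb E|\hat\Delta'(f)|^2\lesssim\eta. \tag{16}$$

**Proof:** Partition $\{1,\dots,N\}$ into intervals $\mathcal I$ with $L\le|\mathcal I|\le4L$. Write $e(\mathcal I)=\sum_{i\in\mathcal I}e_i$. Let $H$ be the union of the intervals with $e(\mathcal I)>160|\mathcal I|$. Obtain $e'$ by discarding all energy given to samples in $H$. Then $e_i'\le640L$.

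*The discarded energy is small.* Let $U_0$ consist of the columns of $U_s$ indexed by $\Omega_0$. Put
$$P=U_0U_0^\dagger,\qquad X_0=U_0^\dagger\operatorname{diag}(e)U_0,\qquad Y=U_0^\dagger\operatorname{diag}(\mathbf 1_H)U_0,$$
where $\mathbf 1_H$ is the indicator of $H$. By (13), $|P_{tu}|\ge2s_0/(\pi N)$ when $t$ and $u$ lie in the same interval. Hence
$$\operatorname{tr}(YX_0)=\sum_{u\in H}\sum_te_t|P_{tu}|^2\ge\Big(\frac{2s_0}{\pi N}\Big)^2L\,e(H)\ge\frac{s_0\,e(H)}{40N}.$$
On the other hand, $\operatorname{tr}Y=s_0|H|/N\le s_0\,e(H)/(160N)$.

Now $0\preceq Y\preceq I$, the matrix $X_0$ is a principal submatrix of $X$, and $(\lambda-2)^+\le3h(\lambda)$. Thus
$$\frac{s_0\,e(H)}{80N}\le\operatorname{tr}[Y(X_0-2I)]\le\operatorname{tr}(X-2I)^+\le3\operatorname{tr}h(X).$$
Since $|e-e'|_1=e(H)/N$ and $W'=W+e(H)$, this bounds the first two terms of (16).

Define $X'$ and $X_0'$ from $e'$. We have $0\preceq X'\preceq X$, and $|h'|\le3$ on $[0,\infty)$. Comparing ordered eigenvalues gives
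$$\operatorname{tr}h(X')\le\operatorname{tr}h(X)+3s\,e(H)/N\lesssim\operatorname{tr}h(X). \tag{17}$$

*The matrix $X_0'$ is bounded.* We argue as in the large sieve [16]. For $v$ in the range of $U_0$,
$$\max_{t\in\mathcal I}|v_t|^2\le\frac2{|\mathcal I|}\sum_{t\in\mathcal I}|v_t|^2+2|\mathcal I|\sum_{t\in\mathcal I}|(\nabla v)_t|^2.$$
Multiply by $e'(\mathcal I)\le160|\mathcal I|$, sum over $\mathcal I$, and apply (14). This gives $\sum_te'_t|v_t|^2\le320(1+\pi^2)\|v\|^2$, that is, $X_0'\preceq320(1+\pi^2)I$.

*The quadratic bound.* Let $\Pi$ restrict a vector indexed by $\Omega$ to $\Omega_0$. The block inversion formula gives $(I+X')^{-1}\succeq\Pi^\dagger(I+X_0')^{-1}\Pi$. Therefore
$$\operatorname{tr}h(X')=\operatorname{tr}\big[(X'-I)(I+X')^{-1}(X'-I)\big]\gtrsim\|\Pi(X'-I)\|_F^2=s\sum_f\beta(f)|\hat\Delta'(f)|^2.$$
Together with (17), this bounds the last term of (16). ∎

Define
$$\sigma_T^2=\sum_{|f|\le N/T}\mathbb E|\hat\Delta'(f)|^2.$$
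For $|f|\le s/32$, we have $\beta(f)\ge(s_0-|f|)/s\ge1/32$. By (16),
$$\sigma_T^2\lesssim\eta\qquad\text{for }T\ge32L. \tag{18}$$

### B. Energy Conservation at One Time Scale

For $r\le T\le N/2$, let $n=\lfloor N/T\rfloor$ and define the Fejér kernel
$$\varphi_T(t)=\frac1{nN}\Big|\sum_{f=0}^{n-1}\mathrm e^{\mathrm j2\pi ft/N}\Big|^2.$$
It has the following properties.

- It sums to $1$ and takes values in $[0,1/T]$.
- It is at least $1/(5T)$ for $|t|\le T/2$, by (13).
- It satisfies $\sum_t|(\nabla\varphi_T)_t|\le4\pi/T$, by (14) and the Cauchy–Schwarz inequality.
- Its transform vanishes for $|f|>N/T$. Hence $\mathbb E|\varphi_T*\Delta'|_1\le\sigma_T$, where $(\varphi_T*v)_t=\sum_u\varphi_T(t-u)v_u$.

**Lemma 7.2.** *Let $T\ge r$. Suppose the numbers $\alpha_u\in[0,1/T]$ sum to $1$, and at least $T/2$ of them are at least $1/(5T)$. Then $Z=\sum_u\alpha_u(E_u-1)$ satisfies $\mathbb E|Z|\gtrsim\sqrt{r/T}$.*

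**Proof:** We have $\kappa r/(50T)\le\mathbb EZ^2\le r/T\le1$. By independence,
$$\mathbb EZ^4\le3(\mathbb EZ^2)^2+(r/T)^2\,\mathbb EZ^2\le4(r/T)\,\mathbb EZ^2.$$
Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\ge\frac{\kappa}{100}\sqrt{r/T}$. ∎

Let $\ell_i$ be the number of epochs during which $x_i$ is held. By (1), $e'_{i,t}>0$ implies $0\le t-i<\ell_i$, and
$$\sum_i\ell_i\le NQ. \tag{19}$$

**Lemma 7.3.** *For $r\le T\le N/2$,*
$$\sqrt{\frac rT}\lesssim\sigma_T+\eta+\frac BT+\frac1N\,\mathbb E\sum_ie'_i\min\Big\{1,\frac{\ell_i}T\Big\}. \tag{20}$$

**Proof:** Count the final battery content as discarded. Then $b_N=b_0=0$, and the discarded amounts $\omega'_t$ sum to $W'$. Equation (3) becomes the following identity on $\mathbb Z_N$:
$$E-\mathbf 1=\Delta'+\omega'+\nabla b+\sum_{i,t}e'_{i,t}(\delta_t-\delta_i).$$
Convolve with $\varphi_T$, apply $|\cdot|_1$ and take expectations. By Lemma 7.2, the left side is $\gtrsim\sqrt{r/T}$.

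The first three terms on the right contribute at most $\sigma_T$, $\mathbb E[W']/N\lesssim\eta$ and $4\pi B/T$. For the last term, use
$$|\varphi_T*(\delta_t-\delta_i)|_1\le\frac1N\min\{2,\,4\pi\ell_i/T\}.\qquad∎$$

### C. Construction of the Field

Insert $e_i'\le1+|\Delta_i'|$ in (20). By (19), the constant $1$ contributes at most $Q/T$.

The constant in (20) does not depend on $\Omega$. We can therefore choose $K\ge8$, depending only on $\kappa$, such that the term $(B+Q)/T$ is absorbed by the left side whenever $T\ge T_1:=KA^2/r$. Multiplying by $\sqrt T$, we obtain for $T_1\le T\le N/2$
$$\sqrt r\lesssim\sqrt T\,(\sigma_T+\eta)+\frac1N\,\mathbb E\sum_i|\Delta_i'|\min\Big\{\sqrt T,\frac{\ell_i}{\sqrt T}\Big\}. \tag{21}$$

Let $T_k=4^{k-1}T_1$, and let $m\ge1$ be the smallest integer with $T_m\ge LQ$. Then
$$J\lesssim m\le2\bar A,\qquad T_m\le\max\{T_1,4LQ\}\le N/2. \tag{22}$$
Call $k\le m$ *short* if $T_k<32L$. We include in $\Omega$:

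1. the set $\Omega_0$;
2. the multiples of $\tau_0=\lceil4L\rceil$ in $\{0,\dots,N-1\}$;
3. for each short $k$, the multiples of $\tau_k=\lceil64mL/T_k\rceil$ in $[-N/T_k,\ N/T_k+s_0]$, reduced modulo $N$.

The interval in item 3 has length at most $6N/T_k$, so it contributes at most $s/(10m)+1$ frequencies. The total is at most $s/8+s/4+s/10+m+1$. This is at most $s$, since $s\ge N_\kappa\bar A^3$. Add arbitrary frequencies to make $|\Omega|=s$.

We have $\tau_0\le5L$ and, for short $k$, $\tau_k\le128mL/T_k$. All these steps are at most $s_0$ when $N_\kappa$ is large.

Every cyclic window $f+\Omega_0$ contains at least $\lfloor s_0/\tau_0\rfloor$ points from item 2. If $|f|\le N/T_k$, it also contains at least $\lfloor s_0/\tau_k\rfloor$ points from the $k$th set in item 3. Hence
$$\beta(f)\gtrsim\frac1L\ \text{ for all }f,\qquad\beta(f)\gtrsim\frac{T_k}{mL}\ \text{ for short $k$ and }|f|\le\frac N{T_k}. \tag{23}$$

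### D. Summation over the Time Scales

The $T_k$ grow geometrically, so any sum of distinct $T_k$ is at most $4/3$ of its largest term. Thus (16) and (23) give
$$\frac1N\,\mathbb E\|\Delta'\|^2\lesssim L\eta,\qquad\sum_{k\text{ short}}T_k\sigma_{T_k}^2\lesssim mL\eta. \tag{24}$$

We now sum (21) over $T=T_1,\dots,T_m$. For the short scales use (24) and the Cauchy–Schwarz inequality. For the other scales use (18). Since $\eta\le\sqrt\eta$,
$$\sum_{k=1}^m\sqrt{T_k}\,(\sigma_{T_k}+\eta)\lesssim m\sqrt{L\eta}+\sqrt{T_m\eta}.$$

A sample held for $\ell$ epochs contributes mainly at the scales near $\ell$. Indeed, summing two geometric series gives
$$\sum_k\min\Big\{\sqrt{T_k},\frac{\ell}{\sqrt{T_k}}\Big\}\le4\sqrt\ell.$$
By the Cauchy–Schwarz inequality, (19) and (24), the last terms of (21) therefore sum to at most
$$\frac4N\,\mathbb E\sum_i|\Delta_i'|\sqrt{\ell_i}\le4\Big(\frac QN\,\mathbb E\|\Delta'\|^2\Big)^{1/2}\lesssim\sqrt{LQ\,\eta}.$$

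Combining these bounds with (22),
$$m\sqrt r\lesssim\sqrt\eta\,\big(\sqrt{T_1}+m\sqrt L+\sqrt{LQ}\big).$$
It follows that
$$\eta\gtrsim\min\Big\{\frac{m^2r^2}{A^2},\ \frac rL,\ \frac{m^2r}{LQ}\Big\}\gtrsim\Psi.$$
This proves Thm. 3.2. ∎

## VIII. Proof of Thm. 4.1

The low-pass frequency set contains $\Omega_0$, so Sections VII-A and VII-B apply. For the lower bounds we again assume $\eta\le1$. Below, $K\ge8$ is a sufficiently large constant depending only on $\kappa$.

*Part I.* Let $P_Q$ be the orthogonal projection that averages over each block. It has rank $N/Q$. Block transmission has $W=0$ and $\Delta=P_Q(E-\mathbf 1)$. Lemma 6.1 gives
$$\mathcal E\le\min\Big\{1,\frac rN\operatorname{tr}(P_Q\Gamma)\Big\}\le\min\Big\{1,\frac rL,\frac rQ\Big\}\le\frac{3r}{r+L+Q}.$$

For the lower bound, take $T=32(r+L+Q)$. Then $(\varphi_T*\Delta)_t=\sum_u\alpha_u(E_u-1)$, where $\alpha=P_Q\varphi_T(t-\cdot)$. The blocks contained in $\{u:|t-u|\le T/2\}$ cover at least $T/2$ epochs, so Lemma 7.2 applies. By (16) and (18),
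$$\sqrt{r/T}\lesssim\mathbb E|\varphi_T*\Delta|_1\le\sigma_T+\mathbb E|e-e'|_1\lesssim\sqrt\eta.$$
Thus $\eta\gtrsim r/(r+L+Q)$.

*Part II.* The policies in cases (i) and (ii) of Section VI-E are online and delay-limited. They give the upper bound.

For the lower bound, we have $\ell_i\le Q$ and $\mathbb E\sum_ie_i'\le N$. So the last term of (20) is at most $Q/T$. Take $T=\max\{KA^2/r,\,32L\}$. The term $(B+Q)/T$ is absorbed, and (18) gives
$$\eta\gtrsim\frac rT\gtrsim\min\Big\{\frac{r^2}{A^2},\frac rL\Big\}.$$

*Part III.* By $e_i'\le640L$ and (19), the last term of (20) is at most $640LQ/T$. Take $T=K\bar A^2/r$, which is at least $32L$ because $\bar A^2\ge4rL$. The term $(B+640LQ)/T$ is absorbed, and (18) gives $\eta\gtrsim r^2/\bar A^2$.

For the upper bound, we combine pacing with the equidistant samples used in [1]. Let $C=C_0=\max\{B,L(Q-1)/2\}$. Since $Q\ge2$, we have $(B+LQ)/5\le C\le\bar A$. If $C<8r$, the bound $\mathcal E\le1$ suffices.

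Otherwise, divide time into $s$ periods of length $L$. Run the policy of Section VI-B, in the battery version if $C=B$ and in the queue version otherwise. Whenever it would spend energy on $x_t$, spend that energy on the first sample of the period containing $t$.

The battery version holds one sample. In the queue version, the outstanding labels and the current epoch form at most $L(Q-1)+1$ consecutive epochs. These meet at most $Q$ periods, so (1) holds.

Let $\tilde e$ be the allocation before this redirection. The $s$ selected rows of $U_s$ are orthogonal and have squared norm $1/L$. The eigenvalues of $X$ are therefore the averages of $\tilde e$ over the periods, and
$$\frac1s\operatorname{tr}(X-I)^2\le\frac1N\|\tilde e-\mathbf 1\|^2.$$
There are no merges, so (10), (11) and (15) give
$$\mathcal E\le\frac1N\,\mathbb E\big[W+\|\tilde e-\mathbf 1\|^2\big]\le c\,\frac{r^2}{\bar A^2}$$
with an absolute constant $c$. ∎
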